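# Approximating Multicommodity Flow in Planar and Minor-Free Digraphs in Subpolynomial Parallel Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic parallel approximation scheme for minimum congestion and maximum multicommodity flow in directed graphs that exclude a fixed minor, in particular in planar digraphs. For every fixed accuracy it runs in time $2^{O(\log^{2/3}N)}$ with polynomial work, where $N$ is the input length. The number of commodities, the length of the routes and the size of the numbers are unrestricted. We apply the scheme to global routing in gate arrays with wires of minimum length.

## 1 Introduction

The standard way to route many connections through a network [16] has three steps:

1. write an integer program that selects a route for each connection,
2. solve its linear relaxation, a multicommodity flow problem, and
3. draw each route at random from the fractional solution.

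The obstacle to a fast parallel version is step 2. Luby and Nisan [13] gave an NC approximation scheme for positive linear programs (PLP). Efraimidis and Spirakis [8] asked how far PLP can be extended without losing this property, with global routing as one of their applications. Their extended programs (ePLP) admit equalities, covering constraints and negative coefficients, and their Lagrangian search lets certain constraints be violated by a small factor. Young [19] treated all mixed packing and covering programs with such violations.

These results do not reach networks with long routes. With one variable per route, the program is positive but exponentially large. With one variable per arc and commodity (Figure 1), it is small, but a violation of the conservation equalities compounds along a route.

$$
\begin{array}{l|l}
\text{Minimum congestion} & \text{Maximum flow}\\ \hline
\min Z & \max \sum_i \nu_i\\
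f_i \text{ is an } s_i\text{–}t_i \text{ flow of value } d_i & f_i \text{ is an } s_i\text{–}t_i \text{ flow of value } \nu_i\ge 0\\
\sum_i\sum_{e\in C} f_i(e)\le Z\,c_C \ \text{ for all } C & \sum_i\sum_{e\in C} f_i(e)\le c_C \ \text{ for all } C
\end{array}
$$

**Fig. 1.** The two forms of network ePLP. A channel $C$ is one arc, or two arcs that share a capacity.

Fast parallel schemes are known when the routes have few arcs [2,10,11]. Haeupler, Jiang, Long, Saranurak and Wang [11] obtained subpolynomial time in undirected graphs, building on the flow shortcuts of [9]. In directed graphs, decomposition methods solve a sequence of single-commodity problems whose length grows with the number of commodities [3,12]. Planarity gives an NC algorithm for one commodity [14]. For several commodities it speeds up interior point methods [6], but these still take polynomially many iterations.

We give a scheme with polynomial work and time $N^{o(1)}$ for every class of digraphs that excludes a fixed minor. To our knowledge, no such algorithm was known for planar digraphs, for any constant ratio. Our time bound is not polylogarithmic, so membership in NC remains open. The work is also much larger than the almost optimal work of [11].

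The algorithm builds a hierarchy of shortcuts, as in [9,11]. Those papers rely on expander decompositions of undirected graphs. We replace these by a pruning procedure in which pairs of vertices agree on intermediate hubs. The algorithm never computes an embedding or a separator. The excluded minor enters only in the proof that the pruning succeeds.

## 2 Network ePLP

A *network ePLP* consists of a loopless digraph $G$ on $n$ vertices, a partition of its arcs into channels of size one or two, and commodities $(s_i,t_i)$ with $t_i\ne s_i$ reachable from $s_i$. The capacities $c_C$ and demands $d_i$ are positive integers written in binary. A flow is a non-negative arc vector that satisfies the conservation equalities exactly. It may contain cycles. Paths are simple.

For an accuracy $0<\varepsilon\le 1/2$, let $N$ be the input length plus $\lceil 1/\varepsilon\rceil$, and let $L=\log_2 N$. The machine is a PRAM with words of $O(L)$ bits.

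The property we need is an approximate form of the 2-hop labels of [5], required for all arc lengths.

**Definition 1.** The *hub number* of $G$ at accuracy $\delta$ is the least $\kappa$ with the following property. For every choice of arc lengths $w\ge0$ there are vertex sets $\mathrm{Out}(u)$ and $\mathrm{In}(u)$, of size at most $\kappa$ for each vertex $u$, such that whenever $d_w(a,b)\le2$, some $v\in \mathrm{Out}(a)\cap\mathrm{In}(b)$ satisfies
$$d_w(a,v)+d_w(v,b)\le d_w(a,b)+\delta .$$

For $\delta\le1$, deleting arcs does not increase the hub number, since a deleted arc can be given length 4.

**Theorem 1.** *There is a constant $c_0>0$ such that the following holds. Given a network ePLP and an upper bound $\kappa\le n$ on its hub number at accuracy $c_0\varepsilon/L$, a feasible $(1+\varepsilon)$-approximate solution of either form can be computed deterministically with $N^{O(1)}$ work in time $T^{O(1)}$, where*
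$$T=2^{\,L^{2/3}+\sqrt{L\log(\kappa/\varepsilon)}} .$$

**Theorem 2.** *If the underlying undirected graph of $G$ excludes a fixed minor, then for $0<\delta\le 1$ its hub number at accuracy $\delta$ is $O(\delta^{-1}\log^2 n)$. The constant depends only on the minor.*

**Corollary 1.** *On digraphs that exclude a fixed minor, both forms can be approximated within $1+\varepsilon$ deterministically with $N^{O(1)}$ work. The time is $2^{O(\log^{2/3}N)}$ for $\varepsilon\ge 2^{-\log^{1/3}N}$, and it is $N^{o(1)}$ whenever $\varepsilon=N^{-o(1)}$.*

Sections 3 and 4 prove Theorem 1. Section 5 proves Theorem 2.

## 3 The Hub Linking Method

Call a rational number *moderate* if it has $N^{O(1)}$ bits and lies between $N^{-O(1)}$ and $N^{O(1)}$, with absolute exponents. In this section each arc has its own moderate capacity $c(e)$ and a moderate cost $\ell(e)$. Isolated vertices are discarded.

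A flow $f$ has cost $\ell\cdot f$ and congestion $\max_e f(e)/c(e)$. For a function $x$ on the arcs, put $x(P)=\sum_{e\in P}x(e)$ and $\mathrm{vol}(x)=\sum_e c(e)x(e)$.

We use the following parameters.

- $\delta=\Theta(\varepsilon/L)$ is a power of two, with a sufficiently small constant.
- $R$ is the least power of two that is at least $\max(2^{L^{1/3}},\kappa/\delta)$.
- $g=\lceil\sqrt{L/\log R}\,\rceil$.
- $r$ is the least integer with $R^r>\sum_e c(e)/\min_e c(e)$, so $r=O(L/\log R)$.
- $\sigma_j=(1+\delta)^{6j}$ and $\lambda_t=(1+\delta)^t\min_e\ell(e)$ for $j,t\ge0$.

Since $L^{1/3}\le\log R=O(L)$, we have
$$2^r,\quad R^g,\quad R^{\lceil r/g\rceil}\ \le\ 2^{O(L/\log R+\sqrt{L\log R})}\ \le\ T^{O(1)}\ \le\ N^{O(1)}. \tag{1}$$

### 3.1 Links

The method builds arc functions $x_0\equiv1,x_1,\dots,x_r$ and *links* of levels $0,\dots,r-1$. A link from $a$ to $b$ consists of a unit $a$–$b$ flow in $G$ and a declared cost that is at least the cost of this flow.

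For each level $j$ and vertex $u$ there is a *resource* $(j,u)$ of capacity
$$\mu_j(u)=\sum_{e\text{ incident with }u}c(e)x_j(e).$$
A level-$j$ link from $a$ to $b$ uses one unit of $(j,a)$ and one unit of $(j,b)$. Each arc $e$ is also a link, of cost $\ell(e)$. It uses its own resource $e$, of capacity $c(e)$.

A *$q$-link* is an arc or a link of level less than $q$. Assign non-negative amounts to the $q$-links within all resource capacities, and add up the corresponding flows. Let $\alpha_q$ be the largest congestion in $G$ that can result. Then $1=\alpha_0\le\alpha_1\le\cdots$.

Level $j$ will have three properties.

- **(A)** $x_{j+1}\ge x_j/(2R)$ and $\mathrm{vol}(x_{j+1})\le\mathrm{vol}(x_j)/R$.
- **(B)** The ends of every nonempty path $P$ with $x_{j+1}(P)<1$ are joined by a level-$j$ link of cost at most $\sigma_{j+1}\ell(P)$.
- **(C)** $\alpha_{j+1}\le R^{O(1)}\alpha_{\max(0,j+1-g)}$.

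By (A), all resource capacities lie between $N^{-O(1)}$ and $N^{O(1)}$.

**Lemma 1.** *Assume (B) for all $j<q$. Let $H$ be a positive integer and $P$ a path with $x_q(P)\le H$. There is a distribution on walks of $q$-links from the start of $P$ to its end with these properties.*

- *Every walk has at most $(H+1)2^q$ links and cost at most $\sigma_q\ell(P)$.*
- *The expected use of resource $e$ is at most 1 for $e\in P$, and is 0 for other arcs.*
- *The expected use of $(j,u)$ is at most the sum of $x_j(e)$ over the arcs of $P$ incident with $u$.*

*Proof.* First suppose that $x_q(P)<1$. We construct a walk of at most $2^q-1$ links by induction on $q$. For $q=0$ the path is empty. Let $q=j+1$. If $x_j(P)<1$, apply the induction hypothesis.

Otherwise lay out the arcs of $P$ as consecutive half-open intervals of lengths $x_j(e)$, and choose $\tau$ uniformly in $(0,1)$. Let $e$ be the arc containing $\tau$, and $e'$ the arc containing $x_j(P)-1+\tau$. Then $e'$ does not precede $e$. By (B), the subpath from the tail of $e$ to the head of $e'$ can be replaced by one level-$j$ link. The remaining prefix and suffix have $x_j$-length less than 1, and we treat them by induction.

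An arc is chosen as $e$, and likewise as $e'$, with probability at most its $x_j$-length. The subpaths treated at any one level are arc-disjoint. The bounds on cost and expected use follow.

For general $P$, repeatedly remove the longest prefix of $x_q$-length less than 1, together with the next arc if there is one. This gives at most $H+1$ subpaths of the kind just treated and at most $H$ single arcs. The single arcs serve as their own links. ∎

### 3.2 Routing over few links

The next lemma combines the multiplicative increments of [13,19] with path counting, as in [4,2,11]. The point of Lemma 1 is that a failure is certified by a length function on $G$ itself.

**Lemma 2.** *Assume (A) and (B) for all $j<q$. Let $H\le T^{O(1)}$ be a positive integer and let $\beta\le1$ be moderate. Take polynomially many requests $(s_i,t_i,d_i,B_i)$ with moderate demands $d_i$ and budgets $B_i$. In time $T^{O(1)}$ and with polynomial work one can compute amounts $\nu_i\in[0,2d_i]$, unit $s_i$–$t_i$ flows $f_i$ for $\nu_i>0$, and an arc function $\hat y\ge0$, such that:*

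1. *$\ell\cdot f_i\le(1+\delta)\sigma_qB_i$, and $\sum_i\nu_if_i$ has congestion $O(\alpha_qL/\beta)$.*
2. *$\mathrm{vol}(\hat y)\le\beta(\sum_i\nu_i+\min_i d_i)\le3\beta\sum_i d_i$.*
3. *If $\nu_i<d_i$, then every $s_i$–$t_i$ path $P$ with $\ell(P)\le B_i$ and $x_q(P)\le H$ has $\hat y(P)\ge1$.*

We call request $i$ *accepted* if $\nu_i\ge d_i$, and *rejected* otherwise. We allow $s_i=t_i$. For an empty list of requests, put $\hat y=0$.

*Proof.* Let $h=(H+1)2^q$. For request $i$, round every link cost down to a multiple of $\delta\sigma_qB_i/h$. An $s_i$–$t_i$ walk of at most $h$ $q$-links is *admissible* if its rounded cost is at most $\sigma_qB_i$. Its true cost is then at most $(1+\delta)\sigma_qB_i$.

Let $\mathrm{cap}_\rho$ be the capacity of resource $\rho$. Let $\theta$ be the largest power of two not exceeding $\min(1,\beta\min_i d_i/\sum_\rho\mathrm{cap}_\rho)$. Let $\Lambda=O(L)$ be a power of two with $\Lambda\ge2+\log(1/\theta)$. We maintain amounts on the admissible walks, initially zero, and define
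$$\xi_\rho=\frac{\beta\cdot\mathrm{load}_\rho}{4\,\mathrm{cap}_\rho},\qquad y_\rho=\theta\,2^{\lfloor\xi_\rho\rfloor}.$$
Let $\nu_i$ be the total amount on the walks of request $i$.

The *price* of a link is the sum of $y_\rho$ over its resources. An admissible walk of request $i$ is *active* if $\nu_i<d_i$ and its link prices, each rounded down to a multiple of $1/h$, sum to less than 1. An active walk has true price less than 2.

In the first round, put the same amount $\varphi=N^{-O(h)}$ on every active walk. Here $\varphi$ is a power of two so small that no capacity or demand is exceeded. In each later round, multiply the amount on every active walk by $1+1/\Lambda$.

The active set only shrinks, so all active walks carry the same amount. After $O(hL^2)$ rounds this amount would exceed every demand, so no active walk remains. Also $\nu_i\le 2d_i$ throughout.

A resource on an active walk has $y_\rho<2$, and hence $\xi_\rho<\Lambda$. So a round increases $\xi_\rho$ by at most 1, and always $\xi_\rho\le\Lambda+1$. Every load is therefore $O(L/\beta)$ times the capacity. The definition of $\alpha_q$ gives statement 1.

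Put $\Psi=\sum_\rho\mathrm{cap}_\rho\,\theta\,2^{\xi_\rho}$. Since $2^z\le1+z$ on $[0,1]$, in each round
$$\Delta\Psi\le\sum_\rho 2\,\mathrm{cap}_\rho\,y_\rho\,\Delta\xi_\rho=\frac\beta2\sum_\rho y_\rho\,\Delta\mathrm{load}_\rho\le\beta\sum_i\Delta\nu_i .$$
From the final prices, define for each arc $e=(u,v)$
$$\hat y(e)=y_e+\sum_{j<q}x_j(e)\bigl(y_{(j,u)}+y_{(j,v)}\bigr).$$
Then $\mathrm{vol}(\hat y)=\sum_\rho\mathrm{cap}_\rho y_\rho\le\Psi$, which gives statement 2.

If request $i$ is rejected, all its admissible walks end with price at least 1. For a path $P$ as in statement 3, the walks of Lemma 1 are admissible, and their expected price is at most $\hat y(P)$. This gives statement 3.

*Implementation.* A round needs only the number of active walks of each request and the number of times they use each link. Dynamic programming computes these integers, of $O(hL)$ bits, in $h$ parallel stages. A state consists of a vertex, a number of links, a rounded cost and a rounded price.

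To keep the numbers short across levels, view the result for request $i$ as a multiset of $M_i$ walks of equal weight, ordered by round and then lexicographically. Let $f_i$ be the average of the flows of the first $2^{\lfloor\log M_i\rfloor}$ walks. This at most doubles the congestion and preserves the cost bound. The link counts of this initial segment come from the same tables, by fixing its last walk one link at a time. All denominators are then powers of two, and their bit lengths add from level to level. ∎

### 3.3 Building a level

We must link all nearby pairs without knowing which links will be used. To do so, each vertex reserves flow to and from a set of hubs, and all its links share these reservations. The sets start large, with a small reservation for each hub. They are pruned as the reservations double.

**Lemma 3.** *Given the levels below $j$, a level $j$ satisfying (A), (B) and (C) can be built in time $T^{O(1)}$ with polynomial work.*

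*Proof.* Put
$$q=\max(0,j+1-g),\qquad H=2(2R)^g/\delta,\qquad k=\kappa(1/\delta+2).$$
The construction calls Lemma 2 at most $J=O(L^3/\delta)$ times, always with these $q$ and $H$ and with $\beta=\delta/(768JkR)$. It maintains an arc function $x$, initially $x_j/(2R)$, whose final value is $x_{j+1}$.

A *slot* is a pair $(v,p)$ of a vertex $v$ and an integer $1\le p\le1/\delta+2$. It names a hub and a division of the cost between the two halves of a route.

Treat in turn the values $\lambda=\lambda_0,\lambda_1,\dots$, up to the first that is at least $n\max_e\ell(e)$. For the current $\lambda$ and $x$, let
$$w=\ell/\lambda+\delta x .$$
An ordered pair $(a,b)$ of distinct vertices is *close* if $d_w(a,b)\le1+\delta$. This is tested in polylogarithmic time by repeated squaring. For each $\lambda$ we make $\lceil2\log n\rceil+1$ passes.

*A pass.* Let $U$ be the set of close pairs that have no link yet for this $\lambda$ at this level. Let $\deg^+(a)$ and $\deg^-(b)$ be the out- and in-degrees in $U$; they stay fixed during the pass. All pairs of $U$ are initially *pending*. Each vertex $u$ has two sets $S^+(u)$ and $S^-(u)$, which initially contain all slots. The *common slots* of $(a,b)$ are those in $S^+(a)\cap S^-(b)$.

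Let $m$ run down through the powers of two, from the least one that is at least the number of slots to 1. For each $m$ do the following.

1. **Prune.** Remove a slot from $S^+(a)$ if it is common to at most $\deg^+(a)/(4k)$ pending pairs $(a,b)$. Simultaneously, apply the same rule to $S^-(b)$ with $\deg^-(b)$.
2. **Reserve.** For each $(v,p)\in S^+(a)$, request demand $\mu_j(a)/m$ from $a$ to $v$ with budget $p\delta\lambda$. For each $(v,p)\in S^-(b)$, request demand $\mu_j(b)/m$ from $v$ to $b$ with budget $(1+4\delta-p\delta)\lambda$. Make one call to Lemma 2. Remove the slot of each rejected request from the set that issued it, and add $4\hat y/\delta$ to $x$.
3. **Link.** Every pending pair with at least $m$ common slots receives a link and stops being pending. Choose $m$ of these slots, join the two unit flows belonging to each, and take the average. Declare the cost to be $(1+\delta)^5\sigma_j\lambda$.

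The declared cost is valid, because the flow costs at most $(1+\delta)(1+4\delta)\sigma_q\lambda$.

*Proof of (A).* Before step 1, every pending pair has fewer than $2m$ common slots. So there are at most $2m\deg^+(a)$ incidences between pending pairs $(a,b)$ and their common slots. Each slot that survives in $S^+(a)$ accounts for more than $\deg^+(a)/(4k)$ of them. Hence $|S^+(a)|\le8km$ after pruning, and likewise $|S^-(b)|\le8km$.

The total demand in step 2 is thus at most $16k\sum_u\mu_j(u)=32k\,\mathrm{vol}(x_j)$. By Lemma 2, all additions to $x$ together have volume at most
$$J\cdot\frac4\delta\cdot3\beta\cdot32k\,\mathrm{vol}(x_j)=\frac{\mathrm{vol}(x_j)}{2R}.$$

*Proof of (C).* Assign amounts to the level-$j$ links within the capacities $\mu_j$, and consider the links created in one execution of step 3. Those that start at $a$ have total amount at most $\mu_j(a)$. They therefore put at most $\mu_j(a)/m$ on the unit flow of any one slot of $S^+(a)$, which is within the accepted demand. The same holds for $S^-(b)$.

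So these links cause congestion $O(\alpha_qL/\beta)$. The whole level causes congestion $O(J\alpha_qL/\beta)\le R^{O(1)}\alpha_q$. Each of the $O(L)$ earlier levels obeys the same bound, and (C) follows.

*Proof of (B).* We show that each pass halves $|U|$. Let $x$ and $w$ have their values at the end of the pass, and take the sets $\mathrm{Out}$ and $\mathrm{In}$ of Definition 1 for this $w$. Since $w$ only increases, every pair in the next $U$ is a pair of the present $U$ that is still pending and close.

Let $(a,b)$ be such a pair. There are a vertex $v\in\mathrm{Out}(a)\cap\mathrm{In}(b)$, a path $P_1$ from $a$ to $v$ and a path $P_2$ from $v$ to $b$ with
$$w(P_1)+w(P_2)\le1+2\delta .$$
Put $p=\max(1,\lceil\ell(P_1)/(\delta\lambda)\rceil)$, and call $(v,p)$ the *witness* of the pair. The paths $P_1$ and $P_2$ meet the two budgets of this slot.

Each $P_i$ also has $x(P_i)\le2/\delta$. By (A) we have $x\ge x_q/(2R)^g$, so $x_q(P_i)\le H$. Every $\hat y$ computed in the pass satisfies $x\ge4\hat y/\delta$, so $\hat y(P_i)\le1/2$. By statement 3 of Lemma 2, neither request of the witness is ever rejected.

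After the step with $m=1$, a pending pair has no common slot. The witness must therefore have ceased to be common in a pruning step. Suppose it was pruned from $S^+(a)$. At that moment it was common to at most $\deg^+(a)/(4k)$ pending pairs starting at $a$.

A slot leaves $S^+(a)$ only once, and only $k$ slots have their vertex in $\mathrm{Out}(a)$. So at most $\deg^+(a)/4$ pairs lose their witness at $a$. The same count holds at second endpoints. The next $U$ thus has at most
$$\sum_a\frac{\deg^+(a)}4+\sum_b\frac{\deg^-(b)}4=\frac{|U|}2$$
pairs. After the last pass, every close pair has a link.

Finally, let $P$ be a nonempty path with $x_{j+1}(P)<1$, and let $\lambda$ be the least $\lambda_t\ge\ell(P)$. The ends of $P$ are close throughout the passes for $\lambda$. They receive a link of cost $(1+\delta)^5\sigma_j\lambda\le\sigma_{j+1}\ell(P)$. ∎

We build all $r$ levels. By (A) and the choice of $r$, every path has $x_r(P)<1$. By (C) and (1), $\alpha_r\le T^{O(1)}$. With $q=r$ and $H=1$, Lemma 2 now applies to all paths of $G$.

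The lag $g$ is essential. Building each level from the one just below would lose a factor of $R^{O(1)}$ in congestion at every level, and a polynomial factor in total.

## 4 Searching with Priced Routings

The links preserve cost almost exactly, but they lose a factor of $T^{O(1)}$ in congestion. We first obtain a routing with these two guarantees. A Lagrangian iteration in the manner of [15], used in the same way in [9,11], then removes the loss.

**Lemma 4.** *In the setting of Section 3, let $f^*$ be an unknown multicommodity flow of congestion at most 1. Each of the following can be computed in time $T^{O(1)}$ with polynomial work, and with congestion $T^{O(1)}$.*

1. *If $f^*$ meets given moderate demands: a flow that meets them and costs at most $(1+\varepsilon)\,\ell\cdot f^*$.*
2. *If $f^*$ has total value $F$ and cost at most $K$, for given moderate $F$ and $K$: a flow of total value $F$ and cost at most $(1+\varepsilon)^2K$.*

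*Proof.* Decompose $f^*$ into paths and discard cycles. All calls to Lemma 2 use $q=r$ and $H=1$.

For part 1, take $t=0,1,\dots$ in turn. Submit the commodities not yet accepted, with budget $\lambda_t$ and $\beta=\delta/3$. Route each accepted commodity as $d_if_i$. Let $D_t$ be the demand submitted in step $t$, and $G_t$ the amount that $f^*$ sends on paths of cost greater than $\lambda_t$.

The paths with $\hat y(P)\ge1$ carry at most $\mathrm{vol}(\hat y)$ units of $f^*$. Hence
$$D_{t+1}\le G_t+\delta D_t .$$
After $O(L/\delta)$ steps $G_t=0$. After $O(L)$ further steps $D_t$ is below every demand, and so is zero. The total congestion is $T^{O(1)}$.

The cost is at most $(1+\delta)\sigma_rX$, where
$$X=\sum_t(D_t-D_{t+1})\lambda_t=\lambda_0D_0+\delta\sum_t\lambda_tD_{t+1}.$$
The quantity $\lambda_0D_0+\delta\sum_t\lambda_tG_t$ is the cost of $f^*$ with each path cost rounded up to some $\lambda_t$. Also $\delta\sum_t\lambda_tD_t\le2X$. The recurrence therefore gives
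$$X\le(1+\delta)\,\ell\cdot f^*+2\delta X.$$
Since $r=O(L)$, the choice of $\delta$ ensures $(1+\delta)^2\sigma_r/(1-2\delta)\le1+\varepsilon$.

For part 2, submit every commodity with demand $F$ and budget $B=(1+\varepsilon)K/F$, and take $\beta=\varepsilon/4$. At least $\varepsilon F/2$ units of $f^*$ travel on paths of cost at most $B$. If all requests are rejected, then
$$\varepsilon F/2\le\mathrm{vol}(\hat y)\le\frac\varepsilon4\Bigl(\sum_i\nu_i+F\Bigr).$$
So $\sum_i\nu_i\ge F$ whether or not a request is accepted. Scale $\sum_i\nu_if_i$ down to value $F$. It costs at most $(1+\delta)\sigma_rBF\le(1+\varepsilon)^2K$. ∎

**Proof of Theorem 1.** It suffices to reach ratio $1+O(\varepsilon)$.

*Locating the optimum.* We use a bottleneck bound, in the spirit of the poly-bottleneck property of [8]. Give each arc the capacity of its channel. Let $b_i$ be the largest bottleneck capacity of an $s_i$–$t_i$ path, which is computable in NC.

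The arcs of capacity at most $b_i$ separate $s_i$ from $t_i$. So the minimum congestion is within a factor $2N$ of $\max_i d_i/b_i$, and the maximum flow is within a factor $2N$ of $\max_i b_i$.

Try $O(L/\varepsilon)$ geometrically spaced guesses in parallel. Stop each run at the stated bounds, and keep the best valid output. For a guess $Z$ just above the minimum congestion, multiply all capacities by $Z$. For maximum flow, consider a guess $F$ just below the optimum. In both cases there is a flow $f^*$ within the channel capacities that has the required demands or total value.

*One iteration.* Let positive channel prices $\ell_C$ satisfy $\sum_Cc_C\ell_C\le1+\varepsilon$, and give each arc the price of its channel as its cost. Then $\ell\cdot f^*\le1+\varepsilon$. We find a flow $f$ with the required demands or total value such that
$$\ell\cdot f\le1+O(\varepsilon),\qquad f(C)\le Wc_C\ \text{ for all }C, \tag{2}$$
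where $f(C)$ is the load of channel $C$ and $W=T^{O(1)}$.

Put $M=N^3$. Class $a$ consists of the commodities with $M^a\le d_i<M^{a+1}$. For maximum flow there is a single class, with $M^a\le F<M^{a+1}$. For class $a$, modify the network as follows:

- delete the arcs of capacity less than $M^{a-1}$;
- replace every other capacity $c$ by $2\min(c,M^{a+2})$;
- add $M^{-a-2}$ to every cost.

After dividing capacities and demands by $M^a$ and multiplying costs by $M^a$, all numbers are moderate.

The paths of $f^*$ through deleted arcs carry at most $NM^{a-1}\le\varepsilon M^a/2$. Discard those of the class, and restore its demands or total value by scaling with factors at most $1+\varepsilon$. The result fits the new capacities. Summed over all classes, its new cost is at most $(1+\varepsilon)^2+N^2/M=1+O(\varepsilon)$.

Apply Lemma 4 to all classes in parallel, and add the flows. The new capacities of an arc of original capacity $c$ sum to $O(c)$ over the classes that retain it. A channel has at most two arcs. This proves (2).

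*The iteration.* Start with $\xi_C=0$ for all channels. Put $p_C=(1+\varepsilon)^{\xi_C}$ and $\Phi=\sum_Cp_C$. Choose the prices so that $c_C\ell_C$ is a number of $O(L)$ bits between $p_C/\Phi$ and $p_C/\Phi+\varepsilon/N$. Compute $f$ as in (2), and add $f(C)/(Wc_C)\le1$ to each $\xi_C$.

This multiplies $\Phi$ by at most $1+\varepsilon\,\ell\cdot f/W$. After $I=\lceil W\varepsilon^{-2}\ln N\rceil$ iterations,
$$\xi_C\ln(1+\varepsilon)\le\ln N+I\varepsilon(1+O(\varepsilon))/W\qquad\text{for all }C.$$
The average of the $I$ flows therefore has congestion $\max_CW\xi_C/I\le1+O(\varepsilon)$. It has exactly the required demands or total value. For maximum flow, divide it by its congestion.

There are $T^{O(1)}$ iterations, each of time $T^{O(1)}$ and polynomial work. By (1) the total work is polynomial. ∎

## 5 Applications

### 5.1 Planar and minor-free networks

The layering and the labels on directed paths used below come from Thorup's treatment of planar digraphs [18]. The use of the structure theorem follows the path separators of Abraham and Gavoille [1] for undirected graphs, and the decompositions in [7].

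We need the following theorem of Robertson and Seymour [17]. Recall that the *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighbouring bag made a clique.

**Structure theorem.** *For every excluded minor there is an integer $k$ such that every graph without that minor has a tree decomposition in which each torso has the following form. After deleting a set $A$ of at most $k$ vertices, the torso is a union $G_0\cup G_1\cup\dots\cup G_s$ with $s\le k$, where:*

- *$G_0$ is embedded in a surface of Euler genus at most $k$, avoiding the interiors of $s$ disjoint discs;*
- *$G_1,\dots,G_s$ are vertex-disjoint, and $G_i$ meets $G_0$ exactly in the vertices $z_1,\dots,z_t$ that lie, in this order, on the boundary of the $i$-th disc;*
- *$G_i$ has a path decomposition $B_1,\dots,B_t$ of width at most $k$ with $z_j\in B_j$.*

**Proof of Theorem 2.** Halve all lengths, and write $d$ for the resulting distance. Put $\gamma=\delta/4$. Say that an $a$–$b$ path $P$ is *served* if some $v\in\mathrm{Out}(a)\cap\mathrm{In}(b)$ has $d(a,v)+d(v,b)\le w(P)+2\gamma$. We must serve all paths of length at most 1, which we call *short*. Arcs longer than 1 are ignored. Connectivity refers to the underlying undirected graph.

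*Step 1: one directed path.* Let $Q$ be a short directed path. We show that $O(\gamma^{-1}\log n)$ hubs per vertex serve all short paths that meet $Q$.

Let $o(z)$ be the length of $Q$ up to its vertex $z$. Along $Q$, the function $\phi_a(z)=d(a,z)-o(z)$ is non-increasing, and $\psi_b(z)=d(z,b)+o(z)$ is non-decreasing. For each multiple $t$ of $\gamma$ in $[-1,3]$, call the first vertex with $\phi_a\le t$ an *entry* of $a$, and the last vertex with $\psi_b\le t$ an *exit* of $b$, if they exist.

Arrange the vertices of $Q$ in a balanced binary search tree. Put the entries of $a$ and their ancestors into $\mathrm{Out}(a)$. Put the exits of $b$ and their ancestors into $\mathrm{In}(b)$.

Suppose a short $a$–$b$ path $P$ meets $Q$ at $z$. Rounding $\phi_a(z)$ and $\psi_b(z)$ up to multiples of $\gamma$ gives an entry no later than $z$ and an exit no earlier than $z$. Their lowest common ancestor $v$ lies between them, so
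$$d(a,v)+d(v,b)=\phi_a(v)+\psi_b(v)\le\phi_a(z)+\psi_b(z)+2\gamma\le w(P)+2\gamma .$$

*Step 2: layers.* Let $C$ be a connected subgraph with a chosen root, which forms layer 0. For odd $i$, layer $i$ consists of the new vertices at distance at most 1 in $C$ *from* the earlier layers. For even $i>0$, it consists of those at distance at most 1 *to* the earlier layers.

The layers exhaust $C$. Their shortest-path forests form a spanning tree $\mathcal T$ of $C$. A root path of $\mathcal T$ meets each layer in at most one short directed path.

Let $P$ be a short path in $C$, and let $z$ be a vertex of $P$ in its lowest layer $i$. Every vertex of $P$ is within distance 1 to or from $z$, so it lies in layer $i$, $i+1$ or $i+2$.

Given a root path, let each vertex take the hubs of Step 1 only for the pieces in the five layers around its own. These $O(\gamma^{-1}\log n)$ hubs per vertex serve every short path in $C$ that meets the root path.

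*Step 3: surfaces.* We use the following standard fact (compare [7]). Given any rooted spanning tree of a connected graph of Euler genus $\eta$, there is a tree decomposition in which each bag is a union of at most $2\eta+3$ root paths.

To see this, triangulate the embedding, allowing multiple edges. Choose a spanning tree of the dual that uses only duals of non-tree edges. By Euler's formula, $\eta$ edges belong to neither tree. To each face assign the root paths of its vertices and of the ends of these $\eta$ edges.

A vertex $v$ that is not in all bags lies in exactly the bags of the faces incident with its subtree. A walk around that subtree, from one side of its parent edge to the other, visits all these faces and crosses only edges of the dual tree. So these bags are connected.

*Step 4: a separator.* Let $F$ be a connected subgraph. In the decomposition of $F$ given by the structure theorem, choose a bag $Y$ such that every component of $F-Y$ has at most $|F|/2$ vertices. The neighbours of each such component form a clique in the torso of $Y$. Let $A,G_0,\dots,G_s$ describe this torso.

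Suppose $F-A$ has a component $C$ with more than $|F|/2$ vertices. Choose a root in $C\cap Y$, and take the tree $\mathcal T$ of Step 2. We claim that deleting $O(k)$ root paths of $\mathcal T$ and $O(k^2)$ further vertices splits $C$ into parts of size at most $|F|/2$.

Form a graph $G^+$ from $G_0$ as follows. Keep the vertices that lie in $C$ or on a disc boundary. Inside each disc, add the path $z_1\cdots z_t$ and a centre adjacent to all $z_j$. Add a new root adjacent to all centres, and to the old root if that lies in $G_0$. Using one handle for each edge at the new root shows that $G^+$ has Euler genus $O(k)$.

Define a spanning tree of $G^+$ by assigning parents.

- A disc vertex has its centre as parent, and a centre has the new root.
- The old root, if it lies in $G_0$ but on no disc, has the new root.
- Any other vertex $u$ has as parent the next vertex $u'$ of $Y$ on its root path in $\mathcal T$.

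In the last case $uu'$ is an edge of the torso that avoids $A$. It belongs to $G_0$, because $u$ lies in no other $G_i$. Each root path of the new tree contains at most one disc vertex, and its vertices in $C$ lie on a single root path of $\mathcal T$.

Apply Step 3 to $G^+$. To every bag that contains a disc vertex $z_j$, add $B_j$. Since the $z_j$ of each disc form a path in $G^+$, the result is a tree decomposition of $G^+\cup G_1\cup\dots\cup G_s$. This graph contains the part of the torso induced by $C\cap Y$. The vertices of $C$ in any bag are covered by $O(k)$ root paths of $\mathcal T$ and $O(k^2)$ further vertices.

Assign each vertex of $C\cap Y$ to a bag that contains it. Assign all vertices of each component of $C-Y$ to a bag that contains its neighbours in $C$; such a bag exists because they form a clique. Take a centroid bag for these weights. After its deletion, a component of $C$ is either a component of $C-Y$, or is assigned entirely to one branch of the decomposition. In both cases it has at most $|F|/2$ vertices. This proves the claim.

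*Step 5: recursion.* Put $A$ and the further vertices into both hub sets of every vertex of $F$. Apply Step 2 to the $O(k)$ root paths. (If no large component $C$ exists, use $A$ alone.) Delete all these vertices and paths, and recurse on the components.

Every short path in $F$ is now served or lies in one component. Starting from the components of $G$, the recursion has $O(\log n)$ levels. Each level adds $O(\gamma^{-1}\log n)$ hubs per vertex. ∎

Corollary 1 follows by taking $\kappa=\min(n,O(L^3/\varepsilon))$ in Theorem 1.

### 5.2 Global routing in gate arrays

A gate array is a subgraph of the square grid whose edges have positive integer capacities. A net is a pair of vertices. We require every net to be wired along a path whose length is the Manhattan distance between its ends, and we assume such a path exists. Any number of bends is allowed, so a net may have exponentially many routes.

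**Corollary 2.** *Let $Z^*$ be the least congestion of such a wiring, and let $\varepsilon\ge2^{-\log^{1/3}N}$. A randomized algorithm with polynomial work and time $2^{O(\log^{2/3}N)}$ finds, with probability at least $1-1/N$, a wiring of congestion at most $(1+\varepsilon)Z^*+O(\varepsilon^{-1}\log N)$.*

*Proof.* Take two disjoint copies of the array. Direct one rightwards and upwards, and the other rightwards and downwards. The two copies of an edge form a channel. With its ends suitably ordered, a net becomes a unit commodity in one of the copies, and its permitted wires are exactly its directed paths. This network is planar, so Corollary 1 gives a flow of congestion $Z\le(1+\varepsilon)Z^*$.

Round it as in [16]. For each net, let every vertex with positive outflow choose an outgoing arc with probability proportional to the flow of the net, and follow the choices by pointer jumping. The network is acyclic, so the wire uses each arc with probability equal to its flow.

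The load $X$ of channel $C$ is a sum of independent 0–1 variables with mean at most $Zc_C$. Markov's inequality applied to $(1+\varepsilon)^X$ gives
$$\Pr[X\ge(1+\varepsilon)Zc_C+t]\le(1+\varepsilon)^{-t}.$$
Take $t=O(\varepsilon^{-1}\log N)$, apply a union bound over the channels, and rescale $\varepsilon$. ∎
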